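\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}

\begin{document}

\title{\bf Sharp Input-to-State Estimates for a Simplified Fluid-Particle Interaction System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a point mass moving in a viscous Burgers fluid which fills a bounded interval. The mass is pulled towards an interior target by a spring and is perturbed by a locally square integrable force. We measure its position in a logarithmic coordinate which sends the walls to infinity, and we prove that the system is then globally input-to-state stable with respect to the $L^p$ norm of the force, for every $1\leq p<\infty$. For $p=\infty$ the estimate holds on a closed ball of inputs if and only if its radius is below an explicit threshold. The energy satisfies an estimate with linear gain for all $1\leq p\leq\infty$ and inputs of any size. In these estimates the initial state is forgotten at any exponential rate below the spectral gap of the linearization, after a delay proportional to its norm in the logarithmic coordinate. Neither a rate above the gap nor a delay of smaller order is possible, and input-to-state stability in the energy norm alone is false. For $1<p<\infty$ we also find the exact asymptotics of the optimal gain from equilibrium for large inputs.
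\end{abstract}

\tableofcontents

\section{Introduction}

Input-to-state stability (ISS), a notion due to Sontag \cite{Sontag89}, asks that the state of a control system be bounded by the sum of two terms. One depends only on the initial state and fades with time, and the other depends only on the input. The infinite-dimensional theory is surveyed by Mironchenko and Prieur \cite{MP}. For nonlinear equations we mention Karafyllis and Krstic \cite{KKiss}, on parabolic problems, and Hosfeld, Jacob, Schwenninger and Tucsnak \cite{HJST}, on bilinear feedback systems. When there is a free boundary, a further difficulty appears: the input may bring the domain close to degeneracy.

This paper deals with that difficulty for the fluid-particle model of V\'azquez and Zuazua \cite{VZ1,VZ2}. Boundary control of the model was studied by Doubova and Fern\'andez-Cara \cite{DF} and by Liu, Takahashi and Tucsnak \cite{LTT}. Control by a force on the particle was studied by C\^indea, Micu, Roven\c{t}a and Tucsnak \cite{CMRT} and by Ramaswamy, Roy and Takahashi \cite{RRT}. Tucsnak and Xu \cite{TX} showed that a spring drives every solution to equilibrium exponentially, at a rate which depends on the initial data. The closest work to ours is that of Xu \cite{Xu}, who added an external force to the spring.

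The system of \cite{Xu} reads
\begin{equation}\label{system}
\left\{
\begin{aligned}
&v_t+vv_y-v_{yy}=0 && t>0,\ y\in(-1,1)\setminus\{h(t)\},\\
&v(t,\pm1)=0,\qquad \dot h(t)=v(t,h(t)) && t>0,\\
&\ddot h(t)=[v_y](t,h(t))+K(h_1-h(t))+u(t) && t>0,\\
&v(0,\cdot)=v_0,\qquad h(0)=h_0,\qquad \dot h(0)=g_0.
\end{aligned}
\right.
\end{equation}
The unknowns are the fluid velocity $v$ and the particle position $h$, and $[v_y]$ is the right limit of $v_y$ minus its left limit. The stiffness $K$ and the target $h_1\in(-1,1)$ are fixed. \emph{Throughout the paper, $v_0\in L^2(-1,1)$, $g_0\in\mathbb R$, $h_0\in(-1,1)$ and $u\in L^2_{\rm loc}[0,\infty)$. Unless stated otherwise, $K>0$.} We write $f=u+K(h_1-h)$ for the total applied force and use the solutions introduced in \cite[Definition 1.1]{CMRT}.

\begin{definition}\label{def_sol}
A triple $(v,g,h)$ is a global finite energy solution of \eqref{system} if the following holds for each $T>0$. We have $v\in C([0,T];L^2)\cap L^2(0,T;H^1_0)$ and $h\in H^1(0,T)$, with $h(0)=h_0$, $|h|<1$ on $[0,T]$, and $g=\dot h=v(\cdot,h)$ almost everywhere. Moreover, for $t\in[0,T]$,
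\begin{multline}\label{weak}
\int_{-1}^1v(t)\psi(t)\dd y+g(t)l(t)-\int_{-1}^1v_0\psi(0)\dd y-g_0l(0)\\
=\int_0^t\!\!\int_{-1}^1\Big(v\psi_t-v_y\psi_y+\frac12v^2\psi_y\Big)\dd y\dd\tau+\int_0^t(g\dot l+fl)\dd\tau
\end{multline}
whenever $\psi\in H^1(0,T;L^2)\cap L^2(0,T;H^1_0)$ and $l=\psi(\cdot,h)\in H^1(0,T)$.
\end{definition}

For $K\geq0$ and $u\in L^2(0,\infty)$, such a solution exists and is unique \cite[Theorem 1.2 and Proposition 3.3]{Xu}; the local theory is due to \cite{CMRT}. Truncation in time extends this to $u\in L^2_{\rm loc}[0,\infty)$. This is the only result on \eqref{system} that we use without proof.

Set
\[
N(t)=\big(\|v(t)\|_{L^2}^2+g(t)^2\big)^{1/2},\qquad E(t)=N(t)^2+K(h(t)-h_1)^2,
\]
and let $\|u\|_p$ denote the norm of $L^p(0,\infty)$. The main theorem of \cite{Xu} (Theorem 1.4 there) concerns $u\in L^1\cap L^2$. In the form reached in its proof, it says that
\begin{equation}\label{xu}
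E(t)\leq16e^{-\eta t}E(0)+\tfrac32\|u\|_2^2 .
\end{equation}
The rate $\eta$ depends on the initial data, on $\|u\|_1$ and on $\|u\|_2$. The value given by the proof is exponentially small in $E(0)$ and in these two norms. As is pointed out in \cite{Xu}, the dependence on $u$ prevents \eqref{xu} from being an ISS estimate.

To state our results, we introduce
\[
z(t)=\ln\frac{1+h(t)}{1-h(t)},\qquad z_j=\ln\frac{1+h_j}{1-h_j}\quad(j=0,1),\qquad
\rho(t)=\big(N(t)^2+(z(t)-z_1)^2\big)^{1/2},
\]
and we put $\rho_0=\rho(0)$. Note that $e^{-|z|}\leq1-|h|\leq2e^{-|z|}$. We also set
\[
\kappa=K(1-|h_1|),\qquad c_p=\frac{(p-1)^{p-1}}{p^p\,\kappa^{p-1}}\quad(1<p<\infty),\qquad
\|u\|_*=\sup_{s\geq0}\int_s^{s+1}|u|\dd\tau .
\]
Thus $\kappa$ is the force of the spring at the wall nearest to the target, and $\|u\|_*\leq\|u\|_p$ for all $1\leq p\leq\infty$.

Our first theorem bounds the distance from the particle to the walls.

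\begin{theorem}\label{thm_wall}
The following estimates hold for all initial data and all $t\geq0$.
\begin{itemize}
\item[(i)] Let $1<p<\infty$ and $\varepsilon>0$. There is $C=C(K,h_1,p,\varepsilon)$ such that, for $u\in L^p$,
\[
|z(t)|\leq|z_0|+23N(0)+(c_p+\varepsilon)\|u\|_p^p+C .
\]
For $p=1$ the same holds with $287$ in place of $c_p+\varepsilon$.
\item[(ii)] There is $C=C(K,h_1)$ such that, if $\|u\|_\infty<\kappa$, then
\[
|z(t)|\leq|z_0|+23N(0)+\ln\frac1{\kappa-\|u\|_\infty}+C .
\]
\end{itemize}
\end{theorem}

By comparison, the bound for $|z|$ behind \cite[Theorem 1.3]{Xu} requires $u\in L^1\cap L^2$ and is quadratic in $N(0)$.

We shall see that the eigenvalues of the linearization of \eqref{system} at equilibrium are the roots $\lambda\neq0$ of
\begin{equation}\label{char}
(\lambda^2+K)\sinh\big((1+h_1)\sqrt\lambda\big)\sinh\big((1-h_1)\sqrt\lambda\big)+\lambda\sqrt\lambda\,\sinh\big(2\sqrt\lambda\big)=0,
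\end{equation}
and that their largest real part is negative. We denote it by $-\omega_*$; it depends only on $K$ and $h_1$. Here is our main result, in which $a_+=\max\{a,0\}$.

\begin{theorem}\label{thm_iss}
Let $0<\omega<\omega_*$. The following estimates hold for all initial data and all $t\geq0$.
\begin{itemize}
\item[(i)] There is $C=C(K,h_1,\omega)$ such that, whenever $\|u\|_*<\infty$,
\begin{equation}\label{iss_energy}
\sqrt{E(t)}\leq Ce^{-\omega(t-C\rho_0)_+}\sqrt{E(0)}+C\|u\|_* .
\end{equation}
\item[(ii)] Let $1\leq p<\infty$. There is $C=C(K,h_1,\omega,p)$ such that, for $u\in L^p$,
\begin{equation}\label{iss_full}
\rho(t)\leq Ce^{-\omega(t-C\rho_0)_+}\rho_0+C\big(\|u\|_p+\|u\|_p^p\big).
\end{equation}
If $0<r_0<\kappa$ and $\|u\|_\infty\leq r_0$, then \eqref{iss_full} holds with last term $C\|u\|_\infty$ and $C=C(K,h_1,\omega,r_0)$.
\item[(iii)] There is $c=c(K,h_1)>0$ such that, for $u\in L^2$,
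\begin{equation}\label{iss_L2}
E(t)\leq\frac52\exp\Big(-\frac{c\,t}{1+\rho_0}\Big)E(0)+\frac32\|u\|_2^2 .
\end{equation}
\end{itemize}
\end{theorem}

Part (iii) gives \eqref{xu} without the assumption $u\in L^1$ and with a rate independent of $u$. Estimate \eqref{iss_full} is a global ISS estimate in the usual sense; see Section \ref{sec_back}. Part (i) covers bounded inputs of any size. Even for $u=0$, it strengthens \cite[Theorem 1.4]{TX} by making the eventual decay rate independent of the data.

The last theorem shows in what sense these estimates are optimal. The optimal gain from equilibrium is
\[
\Gamma_p(r)=\sup\{\rho(t):\ t\geq0,\ \rho_0=0,\ \|u\|_p\leq r\}.
\]

\begin{theorem}\label{thm_sharp}
\begin{itemize}
\item[(i)] If $\omega>\omega_*$, then \eqref{iss_energy} and \eqref{iss_full} fail for every constant $C$, already for $u=0$.
\item[(ii)] There are $c,C>0$, depending on $K$ and $h_1$, such that the solutions with $u=0$, $v_0=0$ and $g_0=0$ satisfy
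\[
E(0)\leq4K,\qquad E(t)\geq c\quad\text{for }0\leq t\leq c\rho_0-C .
\]
\item[(iii)] For $1<p<\infty$ we have $\lim_{r\to\infty}r^{-p}\,\Gamma_p(r)=c_p$. Moreover,
\[
\Gamma_\infty(r)=\ln\frac1{\kappa-r}+O(1)\quad\text{as }r\uparrow\kappa,\qquad \Gamma_\infty(r)=\infty\quad\text{for }r\geq\kappa .
\]
\end{itemize}
\end{theorem}

Let $h_0\to\pm1$ in part (ii). We see that the delay $C\rho_0$ cannot be replaced by $o(\rho_0)$, and that the rate in \eqref{iss_L2} has the best possible order in $\rho_0$. We also see that no estimate $E(t)\leq\beta(E(0),t)$ with $\beta\in\mathcal{KL}$ is true. Hence the size of the initial state has to take the walls into account. We do not treat the endpoint $\omega=\omega_*$, and we do not claim that the constants $23$ and $287$ are optimal.

The proofs start from a piecewise affine test function, which \cite{TX,Xu} adapted from Hesla \cite{Hesla}. From \cite{TX,Xu} we also take the cross term of the Lyapunov functional, and from \cite{Xu} the idea of treating each excursion of the particle separately. We add two ingredients. The first is a weighted kinetic energy for which convection produces cubic damping. It controls the nonlinear drift of the particle by a quantity which is only linear in the velocity. Spatial weights are a standard tool for hyperbolic systems \cite{BC}, and the damping is an integral counterpart of the Oleinik type bound used in \cite{RRT}. The second ingredient is a logarithmic barrier in the Lyapunov functional, which absorbs the singular friction term exactly. This is Li\'enard's classical device of integrating the friction coefficient. Lyapunov functionals acting as barriers were used for a gas between pistons by Karafyllis and Krstic \cite{KKpiston}.

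\section{Background on Input-to-State Stability}\label{sec_back}

We use the terminology of \cite{MP}. A function $\gamma:[0,\infty)\to[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at the origin. It is of class $\mathcal K_\infty$ if it is also unbounded. A continuous function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and, for $r>0$, decreases strictly to zero as $t\to\infty$.

\begin{definition}
A forward complete system with normed state space $\mathcal X$ and normed input space $\mathcal U$ is ISS if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, all its trajectories satisfy
\[
\|X(t)\|_{\mathcal X}\leq\beta(\|X(0)\|_{\mathcal X},t)+\gamma(\|u\|_{\mathcal U})\qquad(t\geq0).
\]
\end{definition}

The admissible triples $(v,g,h)$ do not form a vector space, because $|h|<1$. However, $X=(v,g,z-z_1)$ ranges over the whole Hilbert space $\mathcal X=L^2(-1,1)\times\mathbb R^2$, and $\|X\|_{\mathcal X}=\rho$. Measuring the state by a function which blows up at the boundary is customary for ISS on open sets; see \cite{Sontag22}. Estimate \eqref{iss_full} implies that \eqref{system} is ISS on $\mathcal X$, for $\mathcal U=L^p\cap L^2_{\rm loc}$ with the $L^p$ norm and $p<\infty$. Indeed, we can take
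\[
\beta(r,t)=Cre^{\omega Cr}e^{-\omega t},\qquad\gamma(r)=C(r+r^p).
\]
The combination of an integral estimate with ISS for bounded inputs below a threshold was named strong integral ISS by Chaillet, Angeli and Ito \cite{CAI}. For our system the threshold is exactly $\kappa$.

From now on, $c$ and $C$ are positive constants which may change from line to line. They may depend on $K$, $h_1$ and on the parameters $\omega,p,\varepsilon,r_0$ of the statement being proved, but never on the initial data, the input or the time. We write
\[
x(t)=h(t)-h_1,\qquad D(t)=\int_{-1}^1v_y^2\dd y .
\]
Then $|x|\leq2$ and $f=u-Kx$. Since ${\rm d}z/{\rm d}h=2/(1-h^2)\geq2$, we have
\begin{equation}\label{compare}
\sqrt E\leq C\rho,\qquad\text{and}\qquad|z-z_1|\leq C|x|\quad\text{if }|x|\leq\tfrac12(1-|h_1|).
\end{equation}
By \emph{symmetry} we mean the invariance of \eqref{system} under
\[
(v(t,y),g,h,h_1,u)\mapsto(-v(t,-y),-g,-h,-h_1,-u).
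\]
It preserves $N$, $E$, $|z|$, $\rho$ and $\kappa$. Differential relations are understood almost everywhere, for locally absolutely continuous functions.

\section{Identities for Finite Energy Solutions}\label{sec_id}

Let $\varphi(t,\cdot)$ be the function which equals $1$ at $h(t)$, vanishes at $\pm1$, and is affine on each side of $h(t)$. As in \cite{TX,Xu}, put
\[
P=\int_{-1}^1\varphi v\dd y+g .
\]
The next identity is the one used in those papers, with the remainder written in a form which displays its sign on each side of the particle.

\begin{lemma}\label{lem_P}
The function $g$ is continuous, and
\begin{equation}\label{momentum}
\ddt(P+z)=f+A,\qquad A=\frac12\int_{-1}^1(v-g\varphi)^2\varphi_y\dd y .
\end{equation}
Moreover,
\begin{equation}\label{basic}
|P|\leq\frac43N,\qquad\frac{2g^2}{1-h^2}\leq D,\qquad N^2\leq D,\qquad|A|\leq\frac D{\pi^2},
\end{equation}
and $A\leq N^2$ whenever $h\geq0$.
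\end{lemma}

\begin{proof}
Take $\psi=\varphi$ and $l=1$ in \eqref{weak}. This shows that $P$ is locally absolutely continuous, so $g$ is continuous. We have
\[
\int_{-1}^1v_y\varphi_y\dd y=\frac g{1+h}+\frac g{1-h}=\dot z,\qquad\varphi_t=-g\varphi\varphi_y,\qquad\int_{-1}^1\varphi^2\varphi_y\dd y=0,
\]
and \eqref{momentum} follows.

Since $\int\varphi^2=2/3$, we get $|P|\leq\sqrt{5/3}\,N\leq\frac43N$. The function $\tilde v=v-g\varphi$ vanishes at $-1$, $h$ and $1$. Hence
\[
D=\int_{-1}^1\tilde v_y^2\dd y+\frac{2g^2}{1-h^2}.
\]
With Poincar\'e's inequality this gives $N^2\leq(4/\pi^2+1/2)D\leq D$. On each of the two fluid intervals, of length $\ell\leq2$, we have $|\varphi_y|=1/\ell$ and $\int\tilde v^2\leq(\ell/\pi)^2\int\tilde v_y^2$. Thus $|A|\leq D/\pi^2$. Finally, if $h\geq0$, we discard the interval on which $\varphi_y<0$ and obtain
\[
A\leq\frac1{1+h}\int_{-1}^h(v^2+g^2\varphi^2)\dd y\leq N^2 .\qedhere
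\]
\end{proof}

To use nonlinear multipliers, and later to linearize, we move the particle to a fixed point $h_*\in(-1,1)$. Choose $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $h_*$. On a compact time interval $I$ where $|h-h_*|\,\|\chi'\|_\infty\leq1/2$, define
\[
Y(t,\xi)=\xi+(h(t)-h_*)\chi(\xi),\qquad J=Y_\xi\in[\tfrac12,\tfrac32],\qquad w(t,\xi)=v(t,Y(t,\xi)).
\]
Then $Y(t,\cdot)$ is a diffeomorphism of $[-1,1]$, with $Y(t,h_*)=h(t)$ and $J(t,h_*)=1$. Let $\mathcal H=L^2(-1,1)\times\mathbb R$, and let $\mathcal V=H^1_0(-1,1)$ with norm $\|\phi'\|_{L^2}$. The map $\phi\mapsto(\phi,\phi(h_*))$ embeds $\mathcal V$ densely and compactly in $\mathcal H$, so that $\mathcal V\subset\mathcal H\subset\mathcal V'$. We identify $w$ with $(w,g)\in C(I;\mathcal H)\cap L^2(I;\mathcal V)$.

\begin{lemma}\label{lem_fixed}
We have $\dot w\in L^2(I;\mathcal V')$ and, for all $\phi\in\mathcal V$,
\begin{equation}\label{fixed}
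\langle\dot w,\phi\rangle+\int_{-1}^1\frac{w_\xi}J\Big(\frac\phi J\Big)_\xi\dd\xi+\int_{-1}^1(w-g\chi)w_\xi\frac\phi J\dd\xi=f\phi(h_*).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be smooth and compactly supported in the interior of $I$. Put $\tilde\psi=\theta\phi/J$ and define $\psi$ by $\psi(t,Y(t,\xi))=\tilde\psi(t,\xi)$. Since $h\in C^1$, this is an admissible test function, with $l=\theta\phi(h_*)$. From $Y_t=g\chi$ and $J_t=g\chi'$ we obtain
\[
\int v\psi_t\dd y=\dot\theta\int w\phi\dd\xi-g\int w(\chi\tilde\psi)_\xi\dd\xi=\dot\theta\int w\phi\dd\xi+g\int\chi w_\xi\tilde\psi\dd\xi .
\]
Also $\int v_y\psi_y\dd y=\int J^{-1}w_\xi\tilde\psi_\xi\dd\xi$ and $\frac12\int v^2\psi_y\dd y=-\int ww_\xi\tilde\psi\dd\xi$. Hence \eqref{weak} gives \eqref{fixed} in the sense of distributions in time. The two integrals in \eqref{fixed} are bounded by a constant times $(1+N)\sqrt D\,\|\phi\|_{\mathcal V}$, so $\dot w\in L^2(I;\mathcal V')$.
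\end{proof}

The weighted kinetic energy mentioned in the introduction is
\[
F=2N^2-\int_{-1}^1y\,v|v|\dd y-h\,g|g|,\qquad N^2\leq F\leq3N^2 .
\]

\begin{proposition}\label{prop_energy}
The functions $N^2$, $E$ and $F$ are locally absolutely continuous, and
\begin{gather}
\ddt N^2=-2D+2fg,\qquad\dot E=-2D+2ug,\label{energy}\\
\dot F\leq-2D-\tfrac13N^3+6|fg| .\label{cubic}
\end{gather}
\end{proposition}

\begin{proof}
Let $S(y,v)$ be either $v^2$ or $yv|v|$, with partial derivatives $S_y$ and $S_v$. Put $Q=\int S(y,v)\dd y+S(h,g)$. We claim that
\begin{equation}\label{chain}
\dot Q=-\int_{-1}^1v_y\,\partial_y\big(S_v(y,v)\big)\dd y-\int_{-1}^1vv_yS_v(y,v)\dd y+gS_y(h,g)+fS_v(h,g).
\end{equation}
The claim is local in time, so we may use the variables above, with $h_*$ a value taken by $h$. Then $Q=\int S(Y,w)J\dd\xi+S(h,w(h_*))$ and
\begin{equation}\label{chain2}
\dot Q=\langle\dot w,JS_v(Y,w)\rangle+g\int_{-1}^1\big(\chi'S(Y,w)+\chi JS_y(Y,w)\big)\dd\xi+gS_y(h,w(h_*)).
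\end{equation}
To justify \eqref{chain2}, keep $Y$, $h$ and $g=\dot h$ fixed and replace $w$ by its mollifications $w_n$ in time. For $w_n$ the formula is the ordinary chain rule. On interior subintervals of $I$ we have $w_n\to w$ in $C(\mathcal H)\cap L^2(\mathcal V)\cap H^1(\mathcal V')$. The map $\phi\mapsto|\phi|$ is continuous and norm preserving on $\mathcal V$, so $JS_v(Y,w_n)\to JS_v(Y,w)$ in $L^2(\mathcal V)$. We can thus pass to the limit in the integrated formula, which extends to the endpoints of $I$ by continuity.

After an integration by parts, the middle term of \eqref{chain2} equals $-g\int\chi w_\xi S_v(Y,w)\dd\xi$. Using \eqref{fixed} with $\phi=JS_v(Y,w)$, we see that the terms containing $\chi$ cancel, and \eqref{chain} follows.

For $S=v^2$ we obtain \eqref{energy}. For $S=yv|v|$ we use $\int|v|v_y\dd y=0$ and $-2\int y|v|vv_y\dd y=\frac23\int|v|^3\dd y$ to find
\[
\dot Q=-2\int_{-1}^1y\,{\rm sgn}(v)\,v_y^2\dd y+\frac23\int_{-1}^1|v|^3\dd y+|g|^3+2h|g|f .
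\]
Therefore $\dot F\leq-2D-\frac23\big(\int|v|^3\dd y+|g|^3\big)+6|fg|$. H\"older's inequality for the measure ${\rm d}y+\delta_h$, which has mass $3$, gives $N^3\leq\sqrt3\big(\int|v|^3\dd y+|g|^3\big)$. This proves \eqref{cubic}.
\end{proof}

By \eqref{energy} and \eqref{basic}, $\ddt N^2\leq-2N^2+2(|u|+2K)N$. Since $\sum_{j\geq0}e^{-j}<2$, it follows that
\begin{equation}\label{Nbound}
N(t)\leq e^{-t}N(0)+2K+2\|u\|_* .
\end{equation}
The second identity in \eqref{energy} gives first $\sqrt{E(t)}\leq\sqrt{E(0)}+\int_0^t|u|\dd\tau$ and then
\begin{equation}\label{Ebound}
E(t)+2\int_0^tD\dd\tau\leq\Big(\sqrt{E(0)}+\int_0^t|u|\dd\tau\Big)^2 .
\end{equation}
Nothing in this section requires $K>0$. For $K=0$, the other case considered in \cite[Theorem 1.4]{Xu}, inequality \eqref{Nbound} is already an exponential ISS estimate for the velocities, for every $1\leq p\leq\infty$.

\section{Proof of Theorem \ref{thm_wall}}\label{sec_wall}

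Put $M_0=|z_0|+23N(0)$ and $L=K+960K^2$. For $0<\delta\leq1$ and $\sigma\in\mathbb R$, define
\[
q_\delta(\sigma)=\min\{|\sigma|,\delta\sigma^2\},\qquad\Theta_\delta(\sigma)=|\sigma|-\kappa+L\delta+240\,q_\delta(\sigma).
\]
As $\delta\to0$, $\Theta_\delta(\sigma)$ tends to $|\sigma|-\kappa$, the excess of the input over the force of the spring.

\begin{proposition}\label{prop_wall}
Let $0<\delta\leq1$ and $\|u\|_*<\infty$. For every $t\geq0$ there is $s\in[0,t]$ such that
\begin{equation}\label{wall}
|z(t)|\leq\ln\frac2\delta+e^{-s}M_0+46(K+\|u\|_*)+2+\int_s^t\Theta_\delta(u(\tau))\dd\tau .
\end{equation}
\end{proposition}

\begin{proof}
By symmetry we may assume that $h(t)\geq0$. If $h(t)\leq1-\delta$, then $z(t)\leq\ln(2/\delta)$ and we take $s=t$. Otherwise let $s\geq0$ be the smallest time such that $h\geq1-\delta$ on $[s,t]$. Either $s=0$ or $h(s)=1-\delta$. In both cases
\begin{equation}\label{entry}
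z(s)\leq\ln\frac2\delta+e^{-s}|z_0| .
\end{equation}

Let $G=\sqrt{1+F}-1$. Since $\sqrt{1+F}\leq1+2N$, we have
\[
D+\tfrac13N^3\geq N^2\big(1+\tfrac13N\big)\geq\tfrac16N^2\sqrt{1+F}.
\]
Thus \eqref{cubic} yields
\[
\dot G\leq-\frac{N^2}{12}+\frac{6|fg|-D}{2\sqrt{1+F}} .
\]
The last fraction is at most $3|f|$, because $|g|\leq\sqrt F$. On $[s,t]$ we also have $D\geq g^2/\delta$ by \eqref{basic}, so $6|fg|-D\leq9\delta f^2$. Hence the fraction is at most $5q_\delta(f)$ there. Next, $|f|\leq2\max\{|u|,2K\}$ gives $q_\delta(f)\leq4q_\delta(u)+16K^2\delta$. We conclude that
\[
12\dot G\leq-N^2+240\,q_\delta(u)+960K^2\delta\qquad\text{on }[s,t].
\]
On the same interval, $A\leq N^2$ and
\[
f=u-K(1-h_1)+K(1-h)\leq|u|-\kappa+K\delta .
\]
Adding \eqref{momentum}, we arrive at
\begin{equation}\label{key}
\ddt(z+P+12G)\leq\Theta_\delta(u)\qquad\text{on }[s,t].
\end{equation}
Finally, $G\leq\sqrt3N$ and $12G\geq12\sqrt{1+N^2}-12\geq2N-2$. Together with $|P|\leq\frac43N$, this gives
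\[
-2\leq P+12G\leq23N .
\]
Integrating \eqref{key}, we obtain $z(t)\leq z(s)+23N(s)+2+\int_s^t\Theta_\delta(u)\dd\tau$. It remains to insert \eqref{entry} and \eqref{Nbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_wall}]
Let $1<p<\infty$ and $\vartheta=\min\{1,p-1\}$. Then
\[
q_\delta(\sigma)\leq\delta^\vartheta|\sigma|^{1+\vartheta}\leq\delta^\vartheta(1+|\sigma|^p).
\]
For every $k>0$, Young's inequality gives $|\sigma|\leq k+c_p(\kappa/k)^{p-1}|\sigma|^p$. We choose $k=\kappa-L\delta-240\delta^\vartheta$. If $\delta$ is small enough, depending only on $K,h_1,p,\varepsilon$, then $k>0$ and
\[
\Theta_\delta(\sigma)\leq\big(c_p(\kappa/k)^{p-1}+240\delta^\vartheta\big)|\sigma|^p\leq\big(c_p+\tfrac\varepsilon2\big)|\sigma|^p .
\]
Since $46\|u\|_*\leq\frac\varepsilon2\|u\|_p^p+C$, the assertion follows from \eqref{wall}. For $p=1$ we use instead
\begin{equation}\label{crude}
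\Theta_\delta(\sigma)\leq241|\sigma|-\frac\kappa2\qquad\text{for }\delta=\frac\kappa{2L},
\end{equation}
and $241+46=287$. This proves (i).

For (ii), take $\delta=(\kappa-\|u\|_\infty)/(L+240\kappa^2)$, which lies in $(0,1]$. Since $q_\delta(u)\leq\delta\kappa^2$, we have $\Theta_\delta(u)\leq0$, and \eqref{wall} gives the result.
\end{proof}

Proposition \ref{prop_wall} also shows that the initial state is forgotten, up to a constant, in a time of order $\rho_0$.

\begin{corollary}\label{cor_forget}
Assume one of the following:
\begin{itemize}
\item[(a)] $\|u\|_*\leq\kappa/1000$;
\item[(b)] $u\in L^p$, where $1\leq p<\infty$;
\item[(c)] $\|u\|_\infty\leq r_0<\kappa$.
\end{itemize}
Put $B=\|u\|_p^p$ in case {\rm(b)} and $B=0$ otherwise. Then
\begin{equation}\label{forget}
\rho(t)\leq C(1+B)+C\rho_0\mathbf 1_{\{t\leq C\rho_0\}}\qquad(t\geq0).
\end{equation}
\end{corollary}

\begin{proof}
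In each case $\|u\|_*\leq C(1+B)$, and there is a fixed $\delta$ for which
\[
\int_s^t\Theta_\delta(u)\dd\tau\leq C(1+B)-c(t-s)\qquad(0\leq s\leq t).
\]
In case (a) this follows from \eqref{crude} and $\int_s^t|u|\dd\tau\leq(t-s+1)\|u\|_*$. In case (b) it follows from \eqref{crude} and $241|\sigma|\leq\kappa/4+C|\sigma|^p$. In case (c) we take $\delta=(\kappa-r_0)/(2L+480\kappa^2)$, so that $\Theta_\delta(u)\leq-(\kappa-r_0)/2$.

The function $s\mapsto e^{-s}M_0-c(t-s)$ is convex, so its maximum on $[0,t]$ is attained at an endpoint. Hence \eqref{wall} and \eqref{Nbound} give
\[
\rho(t)\leq C(1+B)+(M_0-ct)_++2e^{-t}M_0 .
\]
Since $M_0\leq|z_1|+24\rho_0$, and $e^{-t}\rho_0\leq1$ for $t\geq\rho_0$, we obtain \eqref{forget}.
\end{proof}

\section{Proof of Theorem \ref{thm_iss}}\label{sec_iss}

We first prove an estimate near the equilibrium, with rate $\omega$. A Lyapunov functional then bounds the time needed to reach the region where it applies.

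We use the notation of Lemma \ref{lem_fixed} with $h_*=h_1$ and a fixed cut-off $\chi$. Equip $\mathbb H=\mathcal H\times\mathbb R$ with the norm given by $\|(w,x)\|^2=\|w\|_{\mathcal H}^2+K|x|^2$. The linearized system is
\begin{equation}\label{linear}
\langle\dot w,\phi\rangle+\int_{-1}^1w_\xi\phi'\dd\xi+Kx\phi(h_1)=0\quad(\phi\in\mathcal V),\qquad\dot x=w(h_1).
\end{equation}
After complexification, it is associated with the form
\[
\mathfrak a\big((w,x),(\phi,\sigma)\big)=\int_{-1}^1w'\overline{\phi'}\dd\xi+Kx\overline{\phi(h_1)}-Kw(h_1)\overline\sigma
\]
on $\mathcal V\times\mathbb R$. This form is bounded, its real part on the diagonal is $\int|w'|^2$, and its domain is densely and compactly embedded in $\mathbb H$. By the variational theory of parabolic equations \cite[Chapters XVII and XVIII]{DL}, system \eqref{linear} defines an analytic contraction semigroup $\mathbb T_t$ on $\mathbb H$, whose generator has compact resolvent. Its trajectories satisfy $w\in L^2_{\rm loc}(\mathcal V)\cap H^1_{\rm loc}(\mathcal V')$ on $[0,\infty)$. The growth bound of an analytic semigroup equals the spectral bound of its generator \cite[Corollary IV.3.12]{EN}.

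An eigenvector $(w,x)$ with eigenvalue $\lambda$ satisfies ${\rm Re}\,\lambda\,\|(w,x)\|^2=-\int|w'|^2$ and
\[
w''=\lambda w\ \text{ for }\xi\neq h_1,\qquad w(h_1)=\lambda x,\qquad[w'](h_1)=(\lambda^2+K)x .
\]
If ${\rm Re}\,\lambda\geq0$, then $w=0$ and hence $x=0$. So all eigenvalues have negative real part. Put $k=\sqrt\lambda$ and $\ell_\pm=1\pm h_1$. Then $w=\alpha_+\sinh(k(1+\xi))$ to the left of $h_1$ and $w=\alpha_-\sinh(k(1-\xi))$ to the right, where
\[
\alpha_\pm\sinh(k\ell_\pm)=\lambda x,\qquad k\alpha_+\cosh(k\ell_+)+k\alpha_-\cosh(k\ell_-)+(\lambda^2+K)x=0 .
\]
The determinant of this linear system in $(\alpha_+,\alpha_-,x)$ is the left-hand side of \eqref{char}. Nonzero roots exist: $\lambda=-\nu^2$ is a root when $\cot(\nu\ell_+)+\cot(\nu\ell_-)=(\nu^4+K)/\nu^3$, and this happens between any two consecutive positive poles of the left-hand side. Since the spectrum is discrete and lies in a sector, the largest real part $-\omega_*$ is attained. Thus $0<\omega_*<\infty$, and $-\omega_*$ is the growth bound of $\mathbb T$.

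\begin{lemma}\label{lem_lin}
There is $m_0=m_0(K,h_1)>0$ with the following property. Let $T>0$ and consider a solution of \eqref{system} with $\sqrt{E(0)}+\|u\|_{L^1(0,T)}\leq m\leq m_0$. Then $Z=(w,x)$ is defined on $[0,T]$ and satisfies there
\[
\big|\|Z(t)\|-\sqrt{E(t)}\big|\leq Cm^2,\qquad\|Z(t)-\mathbb T_tZ(0)\|\leq2\|u\|_{L^1(0,T)}+Cm^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{Ebound}, $E\leq m^2$ on $[0,T]$ and $\int_0^TD\dd t\leq m^2$. In particular $|x|\leq m/\sqrt K$. For small $m_0$ the change of variables is therefore defined on $[0,T]$, and $\|J-1\|_{C^1[-1,1]}\leq Cm$. The first estimate follows from $E-\|Z\|^2=\int w^2(J-1)\dd\xi$.

By \eqref{fixed}, $Z$ solves \eqref{linear} with right-hand side $u\phi(h_1)+\langle R,\phi\rangle$ in the first equation, where
\[
\langle R,\phi\rangle=\int_{-1}^1w_\xi\Big(\phi'-\frac1J\Big(\frac\phi J\Big)_\xi\Big)\dd\xi-\int_{-1}^1(w-g\chi)w_\xi\frac\phi J\dd\xi .
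\]
Since $\mathcal V\subset L^\infty$, we have $\|R\|_{\mathcal V'}\leq Cm\sqrt D$. The difference $\tilde Z=(\tilde w,\tilde x)=Z-\mathbb T_tZ(0)$ vanishes at $t=0$ and satisfies
\[
\ddt\|\tilde Z\|^2\leq-2\|\tilde w\|_{\mathcal V}^2+2|u|\|\tilde Z\|+2\|R\|_{\mathcal V'}\|\tilde w\|_{\mathcal V}\leq2|u|\|\tilde Z\|+Cm^2D .
\]
Thus $\sup\|\tilde Z\|^2\leq2\|u\|_{L^1(0,T)}\sup\|\tilde Z\|+Cm^4$, which gives the second estimate.
\end{proof}

\begin{proposition}\label{prop_local}
Let $0<\omega<\omega_*$. There is $\varepsilon_0=\varepsilon_0(K,h_1,\omega)\in(0,1)$ such that, if $\sqrt{E(0)}\leq\varepsilon_0$ and $\|u\|_*\leq\varepsilon_0$, then
\[
\rho(t)\leq Ce^{-\omega t}\sqrt{E(0)}+C\|u\|_*\qquad(t\geq0).
\]
\end{proposition}

\begin{proof}
Fix an integer $T\geq1$ such that $\|\mathbb T_T\|\leq\frac12e^{-\omega T}$. Put $a_n=\sqrt{E(nT)}$ and $b_n=a_n+T\|u\|_*$. If $b_n\leq m_0$, Lemma \ref{lem_lin} applied from time $nT$ gives
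\[
a_{n+1}\leq\tfrac12e^{-\omega T}a_n+2T\|u\|_*+C_0b_n^2,
\]
with $C_0=C_0(K,h_1)$. Choose $0<m_1\leq\min\{m_0,\frac12\sqrt K(1-|h_1|)\}$ so that $C_0m_1\leq\frac12e^{-\omega T}$. Then $b_n\leq m_1$ implies $a_{n+1}\leq e^{-\omega T}a_n+3T\|u\|_*$.

Let $\Lambda=3T/(1-e^{-\omega T})$ and choose $\varepsilon_0<1$ with $(1+T+\Lambda)\varepsilon_0\leq m_1$. By induction,
\[
a_n\leq e^{-\omega nT}a_0+\Lambda\|u\|_*\qquad\text{and}\qquad b_n\leq m_1\qquad(n\geq0).
\]
On $[nT,(n+1)T]$ we have $\sqrt E\leq b_n\leq m_1$ by \eqref{Ebound}. Hence $|x|\leq\frac12(1-|h_1|)$, and \eqref{compare} gives $\rho\leq Cb_n$ on that interval. The result follows.
\end{proof}

We now introduce the Lyapunov functional
\[
V=E+\frac12\big(xP+\Phi(h)\big),\qquad\Phi(h)=\int_{h_1}^h\frac{2(y-h_1)}{1-y^2}\dd y .
\]
In \cite{TX,Xu} the term $x\dot z$, which arises from the derivative of $xP$, is estimated by means of the distance to the walls. Here it is cancelled by the derivative of $\Phi$.

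\begin{lemma}\label{lem_V}
Every solution satisfies
\begin{equation}\label{V}
-CE\leq V\leq CE+\tfrac12|x||z-z_1|,\qquad\dot V\leq-\tfrac12E+C|u|\sqrt E .
\end{equation}
\end{lemma}

\begin{proof}
The bounds for $V$ follow from $|xP|\leq CE$ and $0\leq\Phi(h)\leq|x||z-z_1|$. Since $\ddt\Phi(h)=x\dot z$, identity \eqref{momentum} gives
\[
\ddt\big(xP+\Phi(h)\big)=gP+xA+xu-Kx^2 .
\]
By \eqref{basic}, $gP+xA\leq(\frac43+\frac2{\pi^2})D\leq2D$. Together with \eqref{energy}, this yields
\[
\dot V\leq-D-\tfrac K2x^2+u\big(2g+\tfrac x2\big).
\]
We conclude by using $D\geq N^2$.
\end{proof}

\begin{proposition}\label{prop_enter}
Let $\varepsilon_0$ be as in Proposition \ref{prop_local}. There is $\varepsilon_1=\varepsilon_1(K,h_1,\omega)$, with $0<\varepsilon_1\leq\min\{\varepsilon_0,\kappa/1000\}$, such that $\|u\|_*\leq\varepsilon_1$ implies $\sqrt{E(t_1)}\leq\varepsilon_0$ for some $t_1\leq C(1+\rho_0)$.
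\end{proposition}

\begin{proof}
Assume that $\|u\|_*\leq\min\{\varepsilon_0,\kappa/1000\}$ and put $t_0=\rho_0$. For $t\geq t_0$, estimate \eqref{Nbound} gives $E(t)\leq C$, and hence $V(t)\geq-C$. By \eqref{V} and Corollary \ref{cor_forget}(a), $V(t_0)\leq C(1+\rho_0)$. Integrating the differential inequality in \eqref{V}, we find for $T\geq1$ that
\[
\frac1T\int_{t_0}^{t_0+T}E\dd t\leq\frac{C_1(1+\rho_0)}T+C_1\|u\|_*,
\]
where $C_1=C_1(K,h_1)\geq1$. Take $\varepsilon_1\leq\varepsilon_0^2/(2C_1)$ and $T=2C_1(1+\rho_0)/\varepsilon_0^2$. The mean value of $E$ on $[t_0,t_0+T]$ is then at most $\varepsilon_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_iss}]
We prove (i) and (ii) together, in three cases. We use freely that $\sqrt E\leq C\rho$, that $\|u\|_*\leq\|u\|_p$, and that the right-hand sides of \eqref{iss_energy} and \eqref{iss_full} increase with $C$.

\medskip
\textbf{Case 1:} $\|u\|_*\leq\varepsilon_1$ and $\sqrt{E(0)}\leq\varepsilon_0$. Both assertions follow from Proposition \ref{prop_local}.

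\medskip
\textbf{Case 2:} $\|u\|_*\leq\varepsilon_1$ and $\sqrt{E(0)}>\varepsilon_0$. Here $\rho_0\geq c$, so the time given by Proposition \ref{prop_enter} satisfies $t_1\leq C\rho_0$. For $t\geq t_1$, Proposition \ref{prop_local} applied from time $t_1$ gives
\[
\rho(t)\leq Ce^{-\omega(t-t_1)}\varepsilon_0+C\|u\|_*\leq Ce^{-\omega(t-C\rho_0)_+}\sqrt{E(0)}+C\|u\|_*,
\]
which implies both assertions. For $t\leq t_1$ the exponential factors in \eqref{iss_energy} and \eqref{iss_full} equal $1$, while \eqref{Nbound} and Corollary \ref{cor_forget}(a) give
\[
\sqrt{E(t)}\leq N(0)+C\leq C\sqrt{E(0)},\qquad\rho(t)\leq C(1+\rho_0)\leq C\rho_0 .
\]

\medskip
\textbf{Case 3:} $\|u\|_*>\varepsilon_1$. Now additive constants are bounded by $C\|u\|_*$. Since $e^{-t}N(0)\leq1$ for $t\geq\rho_0$, estimate \eqref{Nbound} gives
\[
\sqrt{E(t)}\leq N(t)+2\sqrt K\leq\sqrt{E(0)}\,\mathbf 1_{\{t\leq\rho_0\}}+C\|u\|_* .
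\]
This proves (i). In the same way, (ii) follows from cases (b) and (c) of Corollary \ref{cor_forget}.

\medskip
It remains to prove (iii). Put $U=\|u\|_2^2$. Since $D\geq2g^2$ and $D\geq N^2\geq E-4K$, identity \eqref{energy} yields
\begin{equation}\label{twoE}
\dot E\leq\tfrac14u^2,\qquad\dot E\leq-E+4K+\tfrac12u^2 .
\end{equation}
If $U\geq4K$, the second inequality gives $E(t)\leq e^{-t}E(0)+\frac32U$, which implies \eqref{iss_L2} for any $c\leq1$.

Suppose that $U<4K$. Then $\rho\leq C(1+\rho_0)$ at all times, by Corollary \ref{cor_forget}(b). Distinguishing whether or not $|x|\leq\frac12(1-|h_1|)$, we deduce from \eqref{compare} that $|x||z-z_1|\leq C(1+\rho)x^2$. Thus Lemma \ref{lem_V} gives
\begin{equation}\label{VL2}
-CE\leq V\leq C(1+\rho_0)E,\qquad\dot V\leq-\tfrac14E+Cu^2 .
\end{equation}
Fix $t\geq0$. If $E(s)\leq U$ for some $s\in[0,t]$, then $E(t)\leq\frac54U$ by \eqref{twoE}, and we are done. Otherwise $U<E$ on $[0,t]$, so that $E(s')\leq\frac54E(s)$ for $0\leq s\leq s'\leq t$. Integrating \eqref{VL2}, we get
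\[
\tfrac45(s'-s)E(s')\leq\int_s^{s'}E\dd\tau\leq4V(s)-4V(s')+CU\leq C_2(1+\rho_0)E(s),
\]
with $C_2=C_2(K,h_1)$. For $T=\frac52C_2(1+\rho_0)$ this shows that $E(s+T)\leq\frac12E(s)$ whenever $s+T\leq t$. Therefore
\[
E(t)\leq\tfrac54\,2^{-\lfloor t/T\rfloor}E(0)\leq\tfrac52\,2^{-t/T}E(0),
\]
and \eqref{iss_L2} follows.
\end{proof}

\section{Proof of Theorem \ref{thm_sharp}}\label{sec_sharp}

\begin{proof}[Proof of {\rm(i)}]
Suppose that \eqref{iss_energy} or \eqref{iss_full} holds for $u=0$, with some $\omega>0$ and $C$. Let $Z_*\in\mathbb H$ be real. For small $\mu>0$, inverting the change of variables gives initial data for \eqref{system} such that $Z(0)=\mu Z_*$. These data satisfy $\sqrt{E(0)}+\rho_0\leq C\mu\|Z_*\|$. By Lemma \ref{lem_lin}, for each $t\geq0$,
\[
\sqrt{E(t)}=\mu\|\mathbb T_tZ_*\|+O(\mu^2).
\]
Divide the assumed estimate by $\mu$, recall that $\sqrt E\leq C\rho$, and let $\mu\to0$. We obtain $\|\mathbb T_tZ_*\|\leq Ce^{-\omega t}\|Z_*\|$. Since the growth bound of $\mathbb T$ is $-\omega_*$, it follows that $\omega\leq\omega_*$.
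\end{proof}

For the other two parts we use the following consequence of \eqref{momentum} and \eqref{basic}. If $v_0=0$ and $g_0=0$, then
\begin{equation}\label{lower}
z(t)\geq z_0+\int_0^tf\dd\tau-\frac43N(t)-\frac1{\pi^2}\int_0^tD\dd\tau .
\end{equation}

\begin{proof}[Proof of {\rm(ii)}]
By symmetry we may assume that $h_0\geq h_1$, so that $\rho_0=z_0-z_1$. By \eqref{energy}, $E(t)+2\int_0^tD\dd\tau=E(0)\leq4K$. Since $f\geq-2K$, inequality \eqref{lower} gives
\[
z(t)-z_1\geq\rho_0-2Kt-C .
\]
For $t\leq(\rho_0-C-1)/(2K)$ we thus have $z(t)\geq z_1+1$. This implies $x(t)\geq c$, and hence $E(t)\geq Kc^2$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
We have $\rho\leq N+|z|+|z_1|$. Hence Theorem \ref{thm_wall} and \eqref{Nbound} give
\[
\limsup_{r\to\infty}r^{-p}\,\Gamma_p(r)\leq c_p\quad(1<p<\infty),\qquad\Gamma_\infty(r)\leq\ln\frac1{\kappa-r}+C\quad(r<\kappa).
\]
For the lower bounds we may assume by symmetry that $h_1\geq0$, so that $\kappa=K(1-h_1)$. We start the system at equilibrium.

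Let $1<p<\infty$, $\sigma=p\kappa/(p-1)$, $T=(r/\sigma)^p$ and $u=\sigma\mathbf 1_{[0,T]}$. Then $\|u\|_p=r$. By \eqref{energy},
\[
E(T)+2\int_0^TD\dd\tau=2\sigma x(T)\leq4\sigma,
\]
and this bound does not depend on $r$. On $[0,T]$ we have $f\geq\sigma-\kappa$. Thus \eqref{lower} yields
\[
\Gamma_p(r)\geq z(T)-z_1\geq(\sigma-\kappa)T-C=c_pr^p-C .
\]

Finally, let $0\leq r<\kappa$ and $u\equiv r$. The solution is that of the unforced system with target $h_1+r/K=1-(\kappa-r)/K$, which lies in $[0,1)$. By Theorem \ref{thm_iss}(i) for this target, $h(t)\to1-(\kappa-r)/K$ as $t\to\infty$. Therefore
\[
\Gamma_\infty(r)\geq\ln\frac K{\kappa-r}-z_1 .
\]
Since $\Gamma_\infty$ is nondecreasing, it is infinite for $r\geq\kappa$.
\end{proof}

\end{document}
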